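# On the existence of algorithms with bounded dynamic regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonlinear plants admit an algorithm whose dynamic regret is at most linear in the path length. We consider known, generic, smooth discrete-time plants, deterministic algorithms, and uniformly Lipschitz, uniformly positive definite costs whose optimal steady states fill a compact connected set. From any initial state that can be steered to a linearly controllable steady state in this set, such an algorithm exists if and only if each steady state in the set is asymptotically stabilizable with small inputs. Neither a dwell time nor linear stabilizability is needed. The only obstruction is an isolated steady state with an uncontrollable eigenvalue $\lambda>1$ and a sign condition on the Hessian of the plant. If there is exactly one such steady state and the cost is the Euclidean distance, the minimax regret for horizon $T$ and path length $P$ is $(1+o(1))P\log_\lambda(T/P)$ as $P$ and $T/P$ tend to infinity.

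## 1. INTRODUCTION

A controller that faces time-varying, a priori unknown cost functions $L_t$ is often judged by its dynamic regret
$$\mathcal R_T=\sum_{t=0}^T \big(L_t(x_t,u_t)-L_t(\theta_t,\eta_t)\big),$$
where $(\theta_t,\eta_t)$ is the optimal steady state for $L_t$. The regret is called *bounded* if it is at most an affine function of the path length of these steady states, with constants independent of $T$. Bounds in terms of path length are available for linear plants [2, 3] and for prestabilized nonlinear plants [4]. Regret bounds with predictions are known for plants with a linear Koopman embedding [5].

Nonhoff and Müller [1] compare bounded regret with asymptotic stability for a given algorithm; see also [6] for linear systems with disturbances. They find that bounded regret is, loosely speaking, the stronger property. To derive it from stability, they assume an average dwell time between changes of the cost. They also assume a convergence estimate that is summable, uniform over the costs, and linear in the initial error.

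We ask the corresponding question about the plant. *If every optimal steady state can be stabilized, does some algorithm achieve bounded regret? If one of them cannot be stabilized, how much regret does this cause?* Linearization does not settle these questions. As the optimal steady state moves, it can pass through points where linear stabilizability is lost, and such points survive perturbations of the plant. For generic plants with any number of states and inputs, in the setting of Section 2, we prove
$$\text{bounded regret is achievable}\iff\text{all optimal steady states are stabilizable}\iff\text{none of them is a trap}.$$
A *trap* is a steady state with an uncontrollable eigenvalue $\lambda>1$ at which a certain Hermitian form is definite on the circle of radius $\sqrt\lambda$. The closer the plant comes to a trap, the longer it takes to leave with small inputs. We show that this multiplies the regret by a logarithm, and we find the leading constant for a single trap and distance costs. A controller that knows the future does not pay this logarithm. To our knowledge, neither the characterization nor the logarithmic law has appeared before.

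Steady states with an uncontrollable linearization are studied as control bifurcations in [7, 8, 9], where the emphasis is on normal forms and on stabilizing critical modes. Second-order conditions for controllability appear in [10, 11], and our frequency condition resembles the $\Pi$-test of periodic control [12]. These works do not treat regret. Our proofs borrow homogeneous approximation [13], steering along connected sets of steady states [14], and the structure of a reference governor [15]. Keeping the plant slightly away from a trap is analogous to keeping weights away from zero in the fixed-share algorithm [16].

Section 2 describes the setting and defines traps. Section 3 proves the equivalence and the logarithmic law and ends with two examples. Section 4 concludes.

*Notation:* Norms are Euclidean. The distance from $z$ to a set $\mathcal S$ is $\|z\|_{\mathcal S}$, with $\|z\|_\emptyset=\infty$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning, and $v^*$ is the conjugate transpose of a vector $v$. Smooth means $C^\infty$. The letter $C$ denotes constants that may change from line to line and never depend on the horizon or on the sequence of costs.

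## 2. SETTING

Consider the plant
$$x_{t+1}=f(z_t),\qquad z_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^m,$$
where $f$ is smooth and $n,m\ge1$. A steady state is a pair $\zeta=(\theta,\eta)$ with $f(\zeta)=\theta$. Steering from or to $\zeta$ means steering the state from or to $\theta$ in finite time. Let $\mathcal Z$ be a compact connected set of steady states with diameter $d>0$. The costs belong to a class $\mathcal V$.

**Assumption 1.** There are $\alpha\in\mathcal K$ and $l>0$ such that every $L\in\mathcal V$ satisfies
$$\alpha(\|z-\zeta\|)\le L(z)\le l\|z-\zeta\|\quad\text{for all }z$$
with some $\zeta\in\mathcal Z$. Every $\zeta\in\mathcal Z$ occurs in this way.

The two inequalities follow from Assumptions 1 and 9 in [1]. An algorithm is a deterministic rule that knows $f$ and $\mathcal V$ and computes $u_t$ from $x_0,\dots,x_t$ and $L_0,\dots,L_{t-1}$. With $\zeta_t$ the minimizer of $L_t$, put
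$$\mathcal R_T=\sum_{t=0}^TL_t(z_t),\qquad PL_T=\sum_{t=1}^T\|\zeta_t-\zeta_{t-1}\|.$$

**Definition 1.** An algorithm achieves *bounded dynamic regret* from $x_0$ if there is $C$ such that $\mathcal R_T\le C(1+PL_T)$ for all $T$ and all $L_0,\dots,L_T\in\mathcal V$.

Requiring this for every $x_0$ gives Definition 2 in [1].

**Definition 2.** A steady state $\zeta$ is *stabilizable* if there are an algorithm and $\beta\in\mathcal{KL}$ such that $\|z_t-\zeta\|\le\beta(\|x_0-\theta\|,t)$ for all $t$ and all $x_0$ near $\theta$.

The estimate includes the input, as the costs do. No rate of convergence and no continuity of the algorithm is required.

Let $F=\partial_xf(\zeta)$ and $G=\partial_uf(\zeta)$. We call a steady state $\zeta$ *regular* if $(F,G)$ is controllable, and *singular* otherwise. If the controllability matrix has rank $n-1$, there are a unit vector $p$, unique up to sign, and a real number $\lambda$ with
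$$p^\top F=\lambda p^\top,\qquad p^\top G=0.$$
In this case let $H$ be the Hessian of $p^\top f$ at $\zeta$, and for $\omega\in\mathbb C$ let
$$S_\omega=\{(x,u)\in\mathbb C^{n+m}: Fx+Gu=\omega x,\ p^\top x=0\}.$$
The restriction of $(F,G)$ to $p^\perp$ is controllable, so each $S_\omega$ has dimension $m$.

**Definition 3.** A singular steady state is *nondegenerate* if the following hold.

- (N1) The controllability matrix has rank $n-1$, and $|\lambda|\ne1$.
- (N2) No nonzero $s\in S_1$ satisfies $s^\top Hv=0$ for all $v\in S_\lambda$.
- (N3) If $\lambda>1$, then on the nonzero vectors $v\in\bigcup_{|\omega|=\sqrt\lambda}S_\omega$ the function $v^*Hv$ is always positive, is always negative, or takes both signs.

A nondegenerate singular steady state is a *trap* if $\lambda>1$ and one of the first two alternatives in (N3) holds.

**Assumption 2.** Every singular steady state in $\mathcal Z$ is nondegenerate.

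This assumption is generic, and traps cannot be removed by a small perturbation.

**Proposition 1.** *For every smooth $f$ and Lebesgue almost every polynomial map $\varphi$ of degree at most two, all singular steady states of $f+\varphi$ are nondegenerate. If $f$ has a trap, then every smooth plant that is sufficiently $C^2$-close to $f$ near this trap has a trap nearby.*

We prove Proposition 1 in Appendix A. Let $\Sigma$ be the set of singular steady states in $\mathcal Z$, and let $\mathcal T\subseteq\Sigma$ be the set of traps. Let $\mathcal X_0$ be the set of states that can be steered to a regular steady state in $\mathcal Z$. Assumptions 1 and 2 are in force from now on.

## 3. MAIN RESULTS

### 3.1. Bounded regret implies stabilizability

The first two lemmas identify the stabilizable steady states and limit the speed at which a trap can be left. They are proved in Appendices B and C.

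**Lemma 1.** *A trap is not stabilizable. Moreover, if the trap is translated to the origin, there are $\delta,C>0$ such that every trajectory with $\|z_t\|\le\delta$ for $0\le t<N$ satisfies*
$$\|z_t\|^2\le C\lambda^t\big(|p^\top x_0|+\|x_0\|^2+\lambda^{-N}\big),\qquad 0\le t<N,\tag{1}$$
$$|p^\top x_0|\le C\Big(\max_{0\le t<N}\|z_t\|^2+|\lambda|^{-N}\Big).\tag{2}$$

**Lemma 2.** *The set $\Sigma$ is finite, and every steady state in $\mathcal Z\setminus\mathcal T$ is stabilizable.*

Bounded regret forces convergence whenever the cost stays constant. At a trap, this convergence makes the next change of the cost expensive.

**Theorem 1.** *If some algorithm achieves bounded dynamic regret from some $x_0$, then $x_0\in\mathcal X_0$, the set $\mathcal Z$ contains no trap, and every steady state in $\mathcal Z$ is stabilizable.*

**Proof.** Let $\mathcal R_T\le C_1(1+PL_T)$. If a cost with minimizer $\zeta$ is held forever after any finite history, the total cost is finite, so $z_t\to\zeta$. Since $\Sigma$ is finite, we can choose $\zeta$ regular. Local controllability at $\zeta$ then gives $x_0\in\mathcal X_0$.

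Suppose that $\mathcal Z$ contains a trap, and translate it to the origin. By connectedness, there is $\zeta'\in\mathcal Z$ whose norm $\Delta$ satisfies $0<\Delta\le\delta/2$ and $2C_1\Delta<\alpha(\delta/2)$. With $C$ from (1), fix $N$ so large that $3C\lambda^{t-N}\le\Delta^2/4$ for at least $\alpha(\delta/2)/\alpha(\Delta/2)$ integers $t\in[0,N)$.

Hold a cost with minimizer $0$ until a time $\tau$ with $\|x_\tau\|\le\lambda^{-N}$. Starting at $\tau$, use a cost with minimizer $\zeta'$ for $N$ steps. If $\|z_t\|>\delta$ at one of these steps, that step costs at least $\alpha(\delta/2)$. Otherwise (1) gives $\|z_{\tau+t}\|^2\le3C\lambda^{t-N}$, and the $N$ steps together cost at least $\alpha(\delta/2)$.

Repeating this $k$ times yields $k\alpha(\delta/2)\le C_1(1+2k\Delta)$, which is false for large $k$. Thus $\mathcal T=\emptyset$, and Lemma 2 completes the proof. $\square$

### 3.2. Stabilizability implies bounded regret

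Our algorithm moves the plant from one steady state to another. For $N,K\ge1$, an *$(N,K)$-transfer* from $\zeta$ to $\zeta'$ is a trajectory with
$$x_0=\theta,\qquad x_N=\theta',\qquad\|z_t-\zeta\|\le K\|\zeta'-\zeta\|\quad(0\le t<N).$$
Both $N$ and $K$ can be increased, the former by waiting at $\zeta'$. A pair of steady states $(\zeta,\zeta')$ is *$c$-admissible* if
$$\|\zeta\|_{\mathcal T}\ge c\|\zeta'-\zeta\|\quad\text{and}\quad\|\zeta'\|_\Sigma\ge c\|\zeta'-\zeta\|.$$
The next lemma gives constants that remain bounded near $\Sigma$, although linear controllability degenerates there. It is proved in Appendix C.

**Lemma 3.**

*(a) For every $c>0$ there are $N,K$ such that every $c$-admissible pair in $\mathcal Z$ has an $(N,K)$-transfer.*

*(b) For every $\bar\zeta\in\mathcal T$ there is $C_0$ with the following property. For each $\Gamma\ge2$ there are $\delta_\Gamma>0$, $K_\Gamma$, and $N_\Gamma\le2\ln\Gamma/\ln\lambda+C_0$ such that an $(N_\Gamma,K_\Gamma)$-transfer from $\zeta\in\mathcal Z$ to $\zeta'\in\mathcal Z$ exists whenever $0<\|\zeta-\bar\zeta\|\le\delta_\Gamma$ and $\|\zeta'-\bar\zeta\|=\Gamma\|\zeta-\bar\zeta\|$.*

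*(c) The set $\mathcal X_0$ is open and contains $\theta$ for every $\zeta\in\mathcal Z\setminus\mathcal T$.*

We also need to replace a target by a nearby point that avoids $\Sigma$. There is $c>0$ such that, for all $g\in\mathcal Z$ and $h\in[0,d+1]$, some point $\pi(g,h)\in\mathcal Z$ satisfies
$$\|\pi(g,h)-g\|\le h/4,\qquad\|\pi(g,h)\|_\Sigma\ge ch.\tag{3}$$
To see this, let $c=d/[8(d+1)(|\Sigma|+1)]$. By connectedness, $\mathcal Z$ contains points at the distances $2ich$ from $g$, for $i=0,\dots,|\Sigma|$. Each element of $\Sigma$ is closer than $ch$ to at most one of these points, so one of them satisfies (3).

**The algorithm.** Let $x_0\in\mathcal X_0$. First steer the plant to a regular $r_0\in\mathcal Z$ in $\tau_0\ge1$ steps. Decrease $c$ so that $\|r_0\|_\Sigma\ge c(d+1)$. The parameters are $\rho\in[0,1]$, with $\rho>0$ if $\mathcal T\neq\emptyset$, and two large numbers $\Gamma$ and $\Lambda$.

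Stage $k$ starts at a time $\tau_k$ with the plant at a steady state $r_k\in\mathcal Z$. Put
$$g_k=\zeta_{\tau_k-1},\qquad e_k=\|r_k-g_k\|,\qquad h_k=e_k+\rho.$$

- *Escape stage.* If $\|g_k-\bar\zeta\|\ge\Lambda\|r_k-\bar\zeta\|$ for some $\bar\zeta\in\mathcal T$, choose $r_{k+1}\in\mathcal Z$ with $\|r_{k+1}-\bar\zeta\|=\Gamma\|r_k-\bar\zeta\|$. Move there by Lemma 3(b).
- *Tracking stage.* Otherwise move to $r_{k+1}=\pi(g_k,h_k)$ by Lemma 3(a).

Let $\kappa$ be the sum of $1/\ln\lambda$ over all traps in $\mathcal Z$.

**Proposition 2.** *For every $x_0\in\mathcal X_0$ and $\mu>0$ there are $\Gamma,\Lambda,C$, independent of $\rho$, such that the algorithm is well defined and*
$$\sum_{t=0}^T\|z_t-\zeta_t\|\le C(1+\rho T+PL_T)+(1+\mu)^2\kappa\,(PL_T+2d)\ln\frac1\rho.\tag{4}$$
*If $\mathcal T=\emptyset$, the last term is omitted.*

**Proof.** *Step 1: the parameters.* Choose $\Gamma\ge2$ such that $N_\Gamma/\ln\Gamma\le2(1+\mu)/\ln\lambda$ at every trap. Put $\gamma=1+1/(4c)$. Choose $\Lambda\ge2\Gamma$ so large that $\Gamma d/\Lambda$ is less than half the distance between any two traps and that, at every trap, $d/\Lambda\le\delta_\Gamma$ and
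$$D+\big(K_\Gamma(\Gamma+1)+1\big)R\le(1+\mu)(D-\gamma R)\quad\text{whenever }D\ge\Lambda R\geq 0.\tag{5}$$

An escape stage starts within $d/\Lambda$ of its trap and ends within $\Gamma d/\Lambda$ of it. Its end point exists by connectedness. Consecutive escape stages therefore concern the same trap. Induction with (3) gives
$$\|r_k\|_{\mathcal T}\ge c\rho\quad\text{for all }k.\tag{6}$$
In particular, Lemma 3(b) applies in every escape stage.

In a tracking stage, $\|r_{k+1}-r_k\|\le2h_k$ and $\|r_{k+1}\|_\Sigma\ge ch_k$. For every trap we also have $e_k\le(1+\Lambda)\|r_k-\bar\zeta\|$. Hence $h_k\le(1+\Lambda+1/c)\|r_k-\bar\zeta\|$ by (6). The pair $(r_k,r_{k+1})$ is thus $c'$-admissible with $c'=1/[2(1+\Lambda+1/c)]$. Let $N,K$ be the constants of Lemma 3(a) for $c'$.

Keep the cost constant after time $T$, and consider the stages $k=0,\dots,J$ that start no later than $T$. There are at most $T$ of them, and the steps before $\tau_0$ contribute at most $C$. Put
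$$q_k=\sum_{t=\tau_k}^{\tau_{k+1}-1}\|\zeta_t-\zeta_{t-1}\|.$$
Then $\sum_kq_k\le PL_T$ and $\|g_{k+1}-g_k\|\le q_k$. During stage $k$ we have $\|\zeta_t-g_k\|\le q_k$. When a trap $\bar\zeta$ is fixed, write $R_k=\|r_k-\bar\zeta\|$ and $D_k=\|g_k-\bar\zeta\|$. A *run* is a maximal interval of consecutive escape stages.

*Step 2: tracking stages.* Such a stage contributes at most $N(2Kh_k+e_k+q_k)$ to (4), and it gives $e_{k+1}\le h_k/4+q_k$.

Consider a run $i,\dots,j-1$, and let $V=q_i+\dots+q_{j-1}$. Since $R_i\le D_i/4$, we have $D_i\le4e_i/3$. Since $R_j\le D_{j-1}/2$,
$$e_j\le D_j+R_j\le\tfrac32(D_i+V)\le2e_i+2V.$$
If $k<k'$ are successive tracking stages, it follows that
$$e_{k'}\le\tfrac12(e_k+\rho)+2(q_k+\dots+q_{k'-1}).$$
The sum of $e_k$ over the tracking stages is therefore at most $2d+\rho T+4PL_T$. These stages contribute at most $C(1+\rho T+PL_T)$ in total.

*Step 3: escape stages.* Fix a trap, and let $\mathcal E$ be the set of its escape stages. By (5), a stage $k\in\mathcal E$ contributes at most
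$$N_\Gamma\big[(1+\mu)(D_k-\gamma R_k)+q_k\big].\tag{7}$$
We estimate the sum of these terms through
$$\sum_{k\in\mathcal E}(D_k-\gamma R_k)=\int_0^\infty\#\{k\in\mathcal E:\gamma R_k<\sigma<D_k\}\,\mathrm d\sigma.\tag{8}$$
Fix $\sigma$, and let $I\subseteq\{0,\dots,J\}$ be a maximal interval on which $D_k>\sigma$. A run in $\mathcal E$ that starts in $I$ after its first index is preceded by a tracking stage $j\in I$. For this stage, (3) gives
$$\sigma<D_j\le R_{j+1}+h_j/4\le\gamma R_{j+1}.$$
Since $R_k$ increases along the run, none of its stages is counted in (8). The stages counted in $I$ thus belong to a single run. By (6), a run has at most $\ln(d/(c\rho))/\ln\Gamma$ stages.

Each interval $I$ starts at $0$ or at an index $k+1$ with $D_k\le\sigma<D_{k+1}$. The integral over $\sigma$ of the number of intervals is therefore
$$D_0+\sum_{k<J}\max(D_{k+1}-D_k,0)=\frac{D_0+D_J}2+\frac12\sum_{k<J}|D_{k+1}-D_k|\le d+\frac{PL_T}2.$$
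By (7), (8), and the choice of $\Gamma$, the stages in $\mathcal E$ contribute at most
$$\frac{(1+\mu)^2}{\ln\lambda}(PL_T+2d)\ln\frac d{c\rho}+N_\Gamma PL_T.$$
Summing over the traps proves (4). $\square$

**Theorem 2.** *Let $x_0\in\mathcal X_0$. The following statements are equivalent.*

1. *Some algorithm achieves bounded dynamic regret from $x_0$.*
2. *Every steady state in $\mathcal Z$ is stabilizable.*
3. *The set $\mathcal Z$ contains no trap.*

**Proof.** Lemmas 1 and 2 show that statements 2 and 3 are equivalent. Theorem 1 shows that statement 1 implies both. If $\mathcal T=\emptyset$, Proposition 2 with $\rho=0$ and Assumption 1 give $\mathcal R_T\le lC(1+PL_T)$. $\square$

By Theorem 1, the set $\mathcal X_0$ cannot be enlarged. Statements 1 and 2 concern existence, and we use different algorithms for them.

**Remark 1** (Linear stability estimates). The proof of (2) applies at every point of $\Sigma$ with $|\lambda|>1$. Letting $N\to\infty$ shows that, for small $\varepsilon>0$, every trajectory from $x_0=\theta+\varepsilon p$ has $\sup_t\|z_t-\zeta\|\ge\sqrt{\varepsilon/C}$. No algorithm can then satisfy $\|z_t-\zeta\|\le C\|x_0-\theta\|$. Assumptions 7 and 8 in [1] imply such an estimate. Theorem 2 therefore gives bounded regret for plants on which no algorithm meets the sufficient condition of [1].

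**Remark 2** (Degenerate plants). Assumption 2 cannot be dropped. Take $x_{t+1}=x_t+u_t^3$, $\mathcal Z=[0,1]\times\{0\}$, and the costs $\|z-\zeta\|$. Each steady state is stabilized by $u=(\theta-x)^{1/3}$. Bounded regret would force convergence after each of arbitrarily many jumps of size $\Delta$. But moving the state by $\Delta/2$ costs at least $\sum_t|u_t|\ge(\Delta/2)^{1/3}$, which is not $O(\Delta)$.

### 3.3. The regret caused by a trap

Let $\mathcal V$ now consist of the distance costs $L(z)=\|z-\zeta\|$ with $\zeta\in\mathcal Z$. Fix $x_0\in\mathcal X_0$ and define
$$\mathcal R^\star(T,P)=\inf_{\text{algorithms}}\ \sup_{PL_T\le P}\mathcal R_T,$$
where the algorithm may depend on $T$ and $P$.

**Theorem 3.** *Suppose that $\mathcal Z$ contains $r\ge1$ traps, with eigenvalues $\lambda_1\le\dots\le\lambda_r$. For every $\mu>0$ there is $C$ such that, for all $1\le P\le T$,*
$$\frac{1-\mu}{\ln\lambda_1}P\ln\frac TP-CP\ \le\ \mathcal R^\star(T,P)\ \le\ \sum_{i=1}^r\frac{1+\mu}{\ln\lambda_i}(P+2d)\ln\frac TP+CP.$$
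*In particular, if there is a single trap, with eigenvalue $\lambda$, then*
$$\mathcal R^\star(T,P)=(1+o(1))\,P\log_\lambda\frac TP\qquad\text{as }P\to\infty\text{ and }T/P\to\infty.$$

**Proof.** The upper bound is Proposition 2 with $\rho=P/T$ and a smaller $\mu$.

For the lower bound, translate the first trap to the origin and write $\lambda=\lambda_1$ and $M=T/P$. The term $CP$ covers bounded $M$, so let $M$ be large. All $o(1)$ terms below refer to $M\to\infty$ and are uniform in $P$ and in the algorithm. Put
$$\Delta=(\ln M)^{-2},\qquad N=\lceil2\log_\lambda M\rceil,\qquad k=\lfloor P/(2\Delta)\rfloor.$$
Note that $\Delta N\to0$. Choose $\zeta'\in\mathcal Z$ with $\|\zeta'\|=\Delta$. Given an algorithm, we construct the targets in $k$ successive rounds of length $\lfloor T/k\rfloor\ge\lfloor2\Delta M\rfloor$. The target is $0$ except during at most one window per round, where it is $\zeta'$. Thus $PL_T\le2k\Delta\le P$.

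At the start of a round, consider the trajectory that results if the target stays at $0$ throughout the round. If its cost in the round is at least $1$, keep the target at $0$. The round then costs at least $\Delta N$.

Otherwise, one of the at least $\lfloor\lfloor2\Delta M\rfloor/N\rfloor$ disjoint windows of length $N$ in the round satisfies $\max_t\|z_t\|\le C(\ln M)^3/M$. Let $\tau$ be its first time. By (2) and $\lambda^{-N}\le M^{-2}$,
$$|p^\top x_\tau|+\|x_\tau\|^2+\lambda^{-N}\le C(\ln M)^6/M^2.$$
Set the target to $\zeta'$ in this window. By causality, $x_\tau$ is unchanged. If the new trajectory leaves the $\delta$-ball in the window, it incurs a cost of at least $\delta-\Delta\ge\Delta N$. If it does not, (1) gives
$$\|z_{\tau+t}\|\le C\lambda^{t/2}\frac{(\ln M)^3}M\le\frac\Delta{\ln M}\qquad\text{for }0\le t\le2\log_\lambda\frac M{(\ln M)^7}.$$
Each of these steps costs at least $(1-1/\ln M)\Delta$.

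In all cases the round costs at least $(1-o(1))\,2\Delta\log_\lambda M$. Since $2k\Delta\ge(1-2\Delta)P$, the lower bound follows. $\square$

The logarithm is entirely due to not knowing the future.

**Proposition 3.** *For any class $\mathcal V$ satisfying Assumption 1 and any $x_0\in\mathcal X_0$, the optimal cost in hindsight is at most $C(1+PL_T)$, whether or not $\mathcal Z$ contains traps. Hence Theorems 2 and 3 also hold for regret measured against this optimal cost.*

**Proof.** Steer to $r_0$ as before. Take $N,K$ from Lemma 3(a) for the constant $c/4$, and use stages of length $N$. Define $g_k$ and $q_k$ as in the proof of Proposition 2, but now put
$$h_k=\max\Big(2^{-k}d,\ \max_{j\ge0}2^{-|k-j|}\|g_{j+1}-g_j\|\Big)$$
and $r_k=\pi(g_k,h_k)$ for $k\ge1$. Then $h_k/2\le h_{k+1}\le2h_k$, $\|r_k\|_\Sigma\ge ch_k$, and $\|r_{k+1}-r_k\|\le2h_k$. Every pair $(r_k,r_{k+1})$ is therefore $(c/4)$-admissible. Stage $k$ costs at most $lN(2Kh_k+h_k+q_k)$, and $\sum_kh_k\le2d+3PL_T$. This proves the bound. As the costs are nonnegative, the two notions of regret differ by at most $C(1+PL_T)$. $\square$

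Two examples show that neither global controllability nor the linearizations determine the regret.

**Example 1.** The scalar plant
$$x_{t+1}=2x_t-u_t^2+u_t^3$$
can be steered from any state to any other in one step, so $\mathcal X_0=\mathbb R$. Let $\mathcal Z=\{(\eta^2-\eta^3,\eta):|\eta|\le1/2\}$. Its only singular point is the origin. There $\lambda=2$, each $S_\omega$ is spanned by $v=(0,1)$, and $v^*Hv=-2$. The origin is a trap, so no algorithm achieves bounded dynamic regret. For distance costs, $\mathcal R^\star(T,P)=(1+o(1))P\log_2(T/P)$ as $P,T/P\to\infty$.

**Example 2.** Consider
$$\xi_{t+1}=\xi_t+u_t,\qquad y_{t+1}=4y_t+\xi_t^2+bu_t^2$$
with $\mathcal Z=\{(s,-s^2/3,0):|s|\le1\}$. Only the origin is singular, with $\lambda=4$. The space $S_\omega$ is spanned by $v=(1,0,\omega-1)$, so (N2) holds and
$$v^*Hv=2(1+b|\omega-1|^2).$$
On $|\omega|=2$, the quantity $|\omega-1|^2$ ranges over $[1,9]$. Bounded regret is therefore achievable from $\mathcal X_0$ if $-1<b<-1/9$, although the origin is not linearly stabilizable. If $b<-1$ or $b>-1/9$, the minimax regret for distance costs is asymptotic to $P\log_4(T/P)$. The steady states and their linearizations are the same for all $b$.

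## 4. CONCLUSION

For a given algorithm, stability does not imply bounded dynamic regret [1]. For a generic plant in the setting of Section 2, the two properties are nevertheless achievable under the same condition, which can be checked from second derivatives at finitely many points. When the condition fails, the loss is logarithmic. For a single trap and distance costs, the base of the logarithm is the uncontrollable eigenvalue.

The leading constant for several traps remains open, as Theorem 3 only bounds it. Our algorithm also relies on an exact model and on the absence of disturbances and constraints. Removing these restrictions and allowing randomized algorithms are natural next steps.

## Appendix A. Proof of Proposition 1

*Genericity.* Let $\mathcal B$ be the set of two-jets $(z,f(z),Df(z),D^2f(z))$ that describe a degenerate singular steady state. It is semialgebraic by the Tarski–Seidenberg theorem, and we use the standard dimension theory of such sets [17]. We show that $\mathcal B$ has codimension at least $n+m+1$. The equation $f(z)=x$ accounts for $n$.

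If the controllability matrix has rank $n-k$, a $k$-dimensional space of row vectors is invariant under $F$ and annihilates $G$. For a fixed space, these are $k(n-k)+km$ independent linear conditions. The spaces form a manifold of dimension $k(n-k)$, so such pairs $(F,G)$ have codimension at least $km$. This is at least $m+1$ if $k\ge2$. If $k=1$, the requirement $\lambda=\pm1$ adds one condition.

Fix one of the remaining uncontrollable pairs. Since $H$ is a surjective linear function of $D^2f$, it suffices to show that (N2) and (N3) hold for almost every symmetric $H$.

Condition (N2) asks that an $m\times m$ determinant, polynomial in $H$, be nonzero. Take a real basis $(e_i)$ of $S_1\cap S_\lambda$. Extend it by $(a_j)$ to a real basis of $S_1$ and by $(b_j)$ to one of $S_\lambda$. All these vectors are independent. There is thus a symmetric $H$ with $e_i^\top He_i=a_j^\top Hb_j=1$ and all other pairings among them zero. It satisfies (N2), so the polynomial is not identically zero.

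If (N3) fails, then $H$ or $-H$ lies on the boundary of the convex cone of matrices that are nonnegative on all $S_\omega$ with $|\omega|=\sqrt\lambda$. This boundary has measure zero. The codimension bound follows.

Let $\mathcal P$ be the space of polynomial maps of degree at most two. Sending $(z,\varphi)$ to the two-jet of $f+\varphi$ at $z$ is a diffeomorphism from $\mathbb R^{n+m}\times\mathcal P$ to the jet space. The preimage of $\mathcal B$ is a finite union of manifolds of dimension less than $\dim\mathcal P$. Its projection to $\mathcal P$ has measure zero.

*Persistence.* Consider the equations $f(z)=x$ and $p^\top Df(z)=\lambda(p^\top,0)$ in the unknowns $(z,p,\lambda)$, where $p$ varies orthogonally to its value at the trap. There are $2n+m$ equations and unknowns. An element $(\dot z,\dot p,\dot\lambda)$ of the kernel of the Jacobian satisfies
$$\dot z\in S_1,\qquad \dot p\perp p,\qquad H\dot z+[F-\lambda I,\ G]^\top\dot p=\dot\lambda\,(p,0).$$
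Pairing with $S_\lambda$ gives $\dot z=0$ by (N2). Then $\dot p$ is orthogonal to all vectors $(F-\lambda I)x+Gu$ with $x\perp p$. These vectors fill $p^\perp$, so $\dot p=0$ and $\dot\lambda=0$.

The Jacobian is invertible, so the solution persists under $C^2$-small perturbations of $f$. The spaces $S_\omega$ vary continuously. Hence (N1), (N2), and strict definiteness on the compact circle persist as well. $\square$

## Appendix B. Proof of Lemma 1

We use the strict discrete-time Kalman–Yakubovich–Popov lemma [18, Theorem 2] in the following form. Let $(\tilde F,\tilde G)$ have no uncontrollable eigenvalue on the unit circle, and let $\tilde H$ be symmetric. Suppose that $v^*\tilde Hv>0$ for all nonzero $v=(x,u)$ with $\tilde Fx+\tilde Gu=\omega x$ and $|\omega|=1$. Then there is a symmetric $X$ for which
$$z^\top\tilde Hz+(\tilde Fx+\tilde Gu)^\top X(\tilde Fx+\tilde Gu)-x^\top Xx$$
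is positive definite in $z$. The statement in [18] assumes that $\tilde F$ has no eigenvalue on the unit circle, which a preliminary feedback achieves.

Choose the sign of $p$ so that the form in (N3) is positive. Apply the lemma to $(F,G)/\sqrt\lambda$ and $H/2$, and rescale $X$. For some $c_1>0$, this gives
$$\tfrac12z^\top Hz+(Fx+Gu)^\top X(Fx+Gu)-\lambda x^\top Xx\ge2c_1\|z\|^2.$$
Let $W(x)=-p^\top x-x^\top Xx$. By Taylor expansion, there is $\delta>0$ such that
$$W(f(z))\le\lambda W(x)-c_1\|z\|^2\qquad\text{for }\|z\|\le\delta.$$
Thus $W$ acts as a budget that grows at most by the factor $\lambda$ and pays for every deviation from the trap. Along a trajectory as in the lemma,
$$c_1\sum_{t<N}\lambda^{-t-1}\|z_t\|^2\le W(x_0)-\lambda^{-N}W(x_N)\le W(x_0)+C\lambda^{-N}.$$
This proves (1). It also shows that a trajectory can remain in the $\delta$-ball forever only if $W(x_0)\ge0$. Since $W(\varepsilon p)<0$ for small $\varepsilon>0$, the trap is not stabilizable.

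Finally, $|p^\top x_{t+1}-\lambda p^\top x_t|\le C\|z_t\|^2$ in the ball. Hence
$$|p^\top x_0|\le|\lambda|^{-N}|p^\top x_N|+C\sum_{t<N}|\lambda|^{-t-1}\|z_t\|^2,$$
which gives (2). $\square$

## Appendix C. Proofs of Lemmas 2 and 3

### C.1. Correcting a trajectory

We repeatedly use the following consequence of the implicit function theorem.

**(IF)** Let $f_\varepsilon$ be a family of plants that is smooth in $(\varepsilon,z)$, and let $\Phi_\varepsilon(x,\mathbf u)$ be its $N$-step end-point map. Fix a trajectory of $f_0$ whose last $n$ steps rest at a regular steady state. For $\varepsilon$ near $0$ and $(x,\mathbf u,x')$ near the initial state, inputs, and final state of this trajectory, there is $\mathbf u'$ with
$$\Phi_\varepsilon(x,\mathbf u')=x',\qquad\|\mathbf u'-\mathbf u\|\le C\|\Phi_\varepsilon(x,\mathbf u)-x'\|.$$

Indeed, the derivative with respect to the last $n$ inputs is the controllability matrix, which is surjective. The family may be constant in $\varepsilon$.

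### C.2. The quadratic model

Translate a point of $\Sigma$ to the origin. Choose orthonormal coordinates $x=(\xi,y)$ with $y=p^\top x$, and write $w=(\xi,u)$. If $n=1$, there is no variable $\xi$. The plant becomes
$$\xi^+=A\xi+Bu+O(|y|+\|z\|^2),\qquad y^+=\lambda y+Q(w)+O(|y|\|z\|+\|z\|^3).$$
Here $(A,B)$ is controllable, and $Q$ is the restriction of $\frac12z^\top Hz$ to $y=0$.

Let $\Psi_\varepsilon(\xi,y,u)=(\varepsilon\xi,\varepsilon^2y,\varepsilon u)$, with the same notation for states. By Taylor's formula, $f_\varepsilon=\Psi_\varepsilon^{-1}\circ f\circ\Psi_\varepsilon$ extends smoothly to $\varepsilon=0$, with
$$f_0(z)=(A\xi+Bu,\ \lambda y+Q(w)).$$
This model is invariant under $\Psi_\varepsilon$. Moreover, for fixed inputs, adding $b$ to the initial $y$ adds $\lambda^tb$ to $y_t$ and leaves $\xi_t$ unchanged.

Let $S$ be the space of real vectors in $S_1$. Since $\lambda\ne1$, the matrix $[F-I,\ G]$ has full row rank and kernel $S$. The steady states near $0$ therefore have a smooth parametrization $\zeta(s)=s+O(\|s\|^2)$ with $s\in S$. Its $y$-component vanishes to second order. Hence
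$$\zeta^\varepsilon(s)=\Psi_\varepsilon^{-1}\zeta(\varepsilon s)$$
also extends smoothly to $\varepsilon=0$, and it is a steady state of $f_\varepsilon$. The point $\zeta^0(s)$ has the same $w$-component as $s$, and its $y$-component is $Q(s)/(1-\lambda)$.

For $s\ne0$, the steady state $\zeta^0(s)$ is regular for $f_0$. Otherwise the Hautus test gives $\omega$ and $(a,b)\ne0$ with
$$a^\top[A-\omega I,\ B]+b\,DQ(s)=0,\qquad b(\lambda-\omega)=0.$$
Controllability of $(A,B)$ forces $b\ne0$. Then $\omega=\lambda$ and $DQ(s)$ vanishes on $S_\lambda$, contrary to (N2).

**Lemma 4.** *The model $f_0$ has the following properties.*

1. *If $|\lambda|<1$, every state can be steered to every $\zeta^0(s')$ with $s'\ne0$.*
2. *If $|\lambda|>1$ and $s\ne0$, then $\zeta^0(s)$ can be steered to every $\zeta^0(s')$. For $\|s\|=1$ and $\|s'\|=\Gamma\ge1$, at most $2\ln\Gamma/\ln|\lambda|+C$ steps are needed, with $C$ independent of $s,s',\Gamma$.*
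3. *If $|\lambda|>1$ and the origin is not a trap, every state can be steered to every other state.*

**Proof.** 1. Steer $\xi$ to its value at $s'$ and hold the input of $s'$. The trajectory converges to $\zeta^0(s')$, and (IF) completes the motion.

2\. By scaling, assume $\|s\|=1$. By (IF) and compactness of the unit sphere, there is $b_0>0$, independent of $s$, with the following property. Starting at $\zeta^0(s)$, one can in $n$ steps add any $b\in[-b_0,b_0]$ to $y$ and return $\xi$ to its initial value.

After doing so, hold the input of $s$ for $k$ steps. Then apply $n$ inputs of size $O(1+\|s'\|)$ that steer $\xi$ to its value at $s'$. The error in the final $y$ is $\lambda^{k+n}b+b_1$, where $b_1$ is independent of $k$ and $b$, and $|b_1|\le C(1+\|s'\|)^2$. A suitable $b$ cancels this error as soon as $|\lambda|^{k+n}b_0\ge|b_1|$. This gives both claims.

3\. Let $Y$ be the set of all $b$ such that the state $(0,b)$ is reachable from $0$. We first show that $Y$ contains numbers of both signs.

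Let $\lambda<-1$. Starting at $0$, steer $\xi$ to its value at some unit vector $s$. Apply the $n$ inputs from part 2 that add $b$, and steer $\xi$ back to $0$. The final $y$ is a nonconstant affine function of $b$, so $Y\ne\{0\}$. One more step with $u=0$ reverses the sign.

Let $\lambda>1$. By (N3), there is $v\in S_\omega$ with $|\omega|=\sqrt\lambda$ and $v^*Hv>0$. Form a complex trajectory of $(A,B)$ in three parts. It goes from $\xi=0$ to the $\xi$-component of $v$ during $-n\le t<0$. It follows $w_t=\omega^tv$ for $0\le t<N$. It then returns to $\xi=0$ in $n$ steps of size $O(|\omega|^N)$. Its real and imaginary parts are real trajectories from $\xi=0$ to $\xi=0$, and
$$\sum_t\lambda^{-t}\big[Q(\operatorname{Re}w_t)+Q(\operatorname{Im}w_t)\big]=\tfrac N2v^*Hv+O(1).$$
For each of these real trajectories, the final $y$ is a positive multiple of its share of the sum. For large $N$, one of them gives a positive element of $Y$. A vector with $v^*Hv<0$ gives a negative element in the same way.

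By scaling these trajectories and waiting at $0$ beforehand, every state $(0,b)$ is reachable from $0$ in one common number of steps. Any state with $\xi=0$ can therefore be steered to any other state with $\xi=0$. To connect arbitrary states, steer $\xi$ to $0$, adjust $y$, and steer $\xi$ to its target. Since $\lambda\neq0$, the adjustment can produce any final $y$. $\square$

### C.3. Proof of Lemma 2

By compactness of the unit sphere, $\zeta^\varepsilon(s)$ is regular for $f_\varepsilon$ when $\|s\|=1$ and $\varepsilon$ is small. Each point of $\Sigma$ is thus isolated among the singular steady states. As $\Sigma$ is closed in $\mathcal Z$, it is finite.

A steady state that is regular, or singular with $|\lambda|<1$, is stabilized by linear feedback. In the remaining case, Lemma 4(3) applies. Put $[x]=\|\xi\|+|y|^{1/2}$, so that $[\Psi_\varepsilon x]=\varepsilon[x]$.

Every $x$ with $[x]=1$ can be steered to $0$ under $f_0$. By continuity and compactness, there are $\varepsilon_0>0$ and finitely many input sequences, of length at most $N$, with the following property. For every $x$ with $[x]=1$, one of them leads under $f_\varepsilon$ to a state $x'$ with $[x']\le1/2$, for all $0\le\varepsilon\le\varepsilon_0$.

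At a state of the original plant with $0<[x]=\varepsilon\le\varepsilon_0$, apply $\varepsilon$ times the sequence for $\Psi_\varepsilon^{-1}x$, and repeat. At $x=0$, apply $u=0$. For small $x_0$ this gives
$$\|z_t\|\le C\|x_0\|^{1/2}\,2^{-t/N}.\qquad\square$$

### C.4. Proof of Lemma 3

*Step 1: nearby pairs.* Let $(\zeta_j,\zeta_j')$ be $c$-admissible pairs of distinct steady states, not necessarily in $\mathcal Z$. Suppose that both sequences converge to the same $\bar\zeta\in\mathcal Z$. We claim that a subsequence has transfers with common constants $N,K$.

If $\bar\zeta$ is regular, apply (IF) to the constant trajectory, with $x=\theta_j$, $\mathbf u=(\eta_j,\dots,\eta_j)$, and $x'=\theta_j'$. The input correction, and hence the deviation from $\zeta_j$, is $O(\|\theta_j'-\theta_j\|)$.

If $\bar\zeta$ is singular, use the coordinates of C.2. Write $\zeta_j=\zeta(\varepsilon_js_j)$ and $\zeta_j'=\zeta(\varepsilon_js_j')$ with $\max(\|s_j\|,\|s_j'\|)=1$. Pass to a subsequence with $(s_j,s_j')\to(s,s')$. Admissibility gives $\|s'\|\ge c\|s-s'\|$, so $s'\ne0$. If $\bar\zeta$ is a trap, it likewise gives $s\ne0$.

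If $s=s'$, apply (IF) to the family $f_\varepsilon$ at the regular steady state $\zeta^0(s)$, as in the regular case. If $s\ne s'$, Lemma 4 gives a trajectory of $f_0$ from $\zeta^0(s)$ to $\zeta^0(s')$. Append $n$ waiting steps and apply (IF).

In both cases we obtain trajectories of $f_{\varepsilon_j}$, of fixed length, from $\zeta^{\varepsilon_j}(s_j)$ to $\zeta^{\varepsilon_j}(s_j')$. They stay within $C\|s_j'-s_j\|$ of $\zeta^{\varepsilon_j}(s_j)$. In the second case, this holds because they are bounded and $\|s_j'-s_j\|$ is bounded away from zero. For large $j$, the linear map $\Psi_{\varepsilon_j}$ has norm $\varepsilon_j$, and $\varepsilon_j\|s_j'-s_j\|\le2\|\zeta_j'-\zeta_j\|$. Scaling back proves the claim.

*Step 2: reachability.* By Step 1, for fixed $c$, all $c$-admissible pairs close enough to a given $\bar\zeta\in\mathcal Z$ have a transfer. It follows that $\bar\zeta$ has an open neighborhood in which every steady state other than a trap can be steered to every regular one.

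Indeed, near a regular $\bar\zeta$ all pairs are $1$-admissible. Near a singular $\bar\zeta$, the pairs $(\zeta(s),\zeta(s'))$ with $s\neq 0$ and $1/2\le\|s'\|/\|s\|\le2$ are $\frac14$-admissible. Finite chains of such pairs connect any two nearby regular steady states. If $\bar\zeta$ is not a trap, the pairs $(\bar\zeta,\zeta(s'))$ are $\frac14$-admissible too.

Since $\mathcal Z$ is connected, any two of its points are linked by a finite chain of these neighborhoods in which consecutive members meet in $\mathcal Z$. Each such intersection contains a regular point, because $\Sigma$ is finite and $\mathcal Z$ has no isolated points. Every point of $\mathcal Z\setminus\mathcal T$ can thus be steered to every point of $\mathcal Z\setminus\Sigma$. Together with (IF), this proves (c).

*Step 3: uniform constants.* If (a) fails, there are $c$-admissible pairs $(\zeta_j,\zeta_j')$ in $\mathcal Z$ without a $(j,j)$-transfer. Pass to a subsequence that converges to $(\zeta,\zeta')$. Step 1 excludes $\zeta=\zeta'$. Admissibility then gives $\zeta\notin\mathcal T$ and $\zeta'\notin\Sigma$. By Step 2 and (IF), for large $j$ there are uniformly bounded trajectories of fixed length from $\zeta_j$ to $\zeta_j'$. Since $\|\zeta_j'-\zeta_j\|$ is bounded away from zero, this is a contradiction.

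For (b), let $N_\Gamma$ be the integer part of the bound in Lemma 4(2), increased by $n$. If no $\delta_\Gamma$ and $K_\Gamma$ exist, there are pairs as in (b), within distance $\Gamma/j$ of $\bar\zeta$, without an $(N_\Gamma,j)$-transfer. Rescale as in Step 1, now with $\|s_j\|=1$. Along a subsequence, the limits satisfy $\|s\|=1$ and $\|s'\|=\Gamma$. Lemma 4(2) and the argument for $s\ne s'$ give $(N_\Gamma,K)$-transfers with a fixed $K$ for all large $j$. This contradiction proves (b). $\square$
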